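# Minimax-Optimal Horizon-Free Regret for Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study time-homogeneous linear Markov decision processes (MDPs) with feature dimension $d$, $K$ episodes, and total reward at most $1$ per episode. The best known regret bound with only logarithmic dependence on the horizon is $\widetilde O(d^{5.5}\sqrt K+d^{6.5})$, and the algorithm attaining it is computationally inefficient. Under the same assumptions, we give a polynomial-time algorithm with regret $\widetilde O(d^{2.5}\sqrt K)$. For a fixed or i.i.d. initial state, we give a second, inefficient algorithm with regret $\widetilde O(d\sqrt K+d^{14})$, whose leading term matches the lower bound for linear bandits. The main ingredients are: (1) a nonnegative rank-$d$ model supported on the observed states; and (2) a multiscale rule for sharing samples among the value functions of different time steps.

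## 1 Introduction

A regret bound in reinforcement learning (RL) is *horizon-free* if, with the total reward normalized to $1$, it depends only logarithmically on the horizon $H$. For tabular MDPs and linear mixture MDPs, such bounds are known with optimal leading terms and efficient algorithms (Zhang et al., 2021; Zhou & Gu, 2022).

Linear MDPs are harder, because their transition model is too large to estimate. Zhang, Lee, Chen and Du (2024) proved the first horizon-free bound for them, $\widetilde O(d^{5.5}\sqrt K+d^{6.5})$. To our knowledge it has not been improved, although the lower bound is only $\Omega(d\sqrt K)$. Whether any efficient algorithm is horizon-free is listed as open by Zhao et al. (2026). This leaves two questions:

> ***What is the optimal horizon-free regret for linear MDPs? Is horizon-free regret possible in polynomial time?***

**Contributions.** We answer both. Below, $\widetilde O(\cdot)$ hides polylogarithmic factors of $(d,H,K,1/\delta)$.

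**Theorem 1.** *Suppose Assumptions 1 and 2 hold, with arbitrary and possibly adaptive initial states. With probability $1-\delta$, the regret of Algorithm 1 is $\widetilde O(d^{2.5}\sqrt K)$. The algorithm uses $\mathrm{poly}(d,|\mathcal A|,H,K,\log(1/\delta))$ real arithmetic operations and feature evaluations.*

**Theorem 2.** *Suppose in addition that the initial states are i.i.d. from an unknown distribution. With probability $1-\delta$, the regret of Algorithm 2 is*
$$\widetilde O\big(\min\{d\sqrt K+d^{14},\ d^{2.5}\sqrt K\}\big).$$

Hence, for fixed or i.i.d. initial states and $K\ge d^{26}$, the minimax regret is $\widetilde\Theta(d\sqrt K)$. Algorithm 2 is not computationally efficient. We leave open whether the optimal rate can be reached efficiently, or with adversarial initial states.

### 1.1 Related Works

**Tabular MDPs.** Horizon-free guarantees begin with Wang et al. (2020) and Zhang et al. (2021). Zhou et al. (2026) remove even the $\log H$ factor while keeping the optimal leading term. Our Lemma 2(b) is an analogue of their clipped-variance bound. We also use the reference-advantage idea of Zhang et al. (2020).

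**Contextual linear bandits.** Our regression uses online $\ell_1$ Lewis weights (Braverman et al., 2020; Woodruff & Yasuda, 2022). Similar uncertainty weights appear in He et al. (2022a). Lemma 1(c) is a version of the dimension-free inequality of Zhao et al. (2023), which we prove by the method of Pinelis (1994).

**RL with linear function approximation.** For inhomogeneous linear MDPs (Jin et al., 2020), He et al. (2022b) and Agarwal et al. (2022) attain the optimal rate, which is polynomial in $H$. The horizon-free bounds of Huang et al. (2023) and Wang et al. (2024) require a model class of small complexity.

The closest work is Zhang et al. (2024), from which we take the total-variation bound (Lemma 3), dyadic time blocks, and optimism over a set of models. Golowich et al. (2023) introduced *emulators*: models supported on sampled states, found by convex programming and shown to exist by importance weighting. Lemma 5 constructs one from adaptive data with variance-dependent error.

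## 2 Preliminaries

**Episodic MDPs.** The state and action spaces $\mathcal S,\mathcal A$ are finite, and no bound depends on $|\mathcal S|$. Action $a$ at state $s$ yields a random nonnegative reward with mean $r(s,a)\le1$ and a next state drawn from $P_{s,a}$. Both are unknown and time-homogeneous.

**The learning process.** In episode $k$ the learner starts at $s_1^k$ and follows a policy $\pi^k$ for $H$ steps. With $V^\pi$ the expected total reward and $V^*=\max_\pi V^\pi$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*(s_1^k)-V^{\pi^k}(s_1^k)\big).$$

Our policies keep a *clock* $n$ that runs from $H-1$ down to $0$. At each tick the policy either acts or *waits*. Waiting decrements the clock without interacting with the environment. When the clock expires, any remaining steps are played arbitrarily and are not recorded. Thus the policies of Algorithm 1 have one counter of memory.

**Key assumptions.**

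**Assumption 1.** In every episode and under every policy, the total reward is at most $1$ almost surely.

**Assumption 2.** There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$ such that $r(s,a)=\phi(s,a)^\top\theta_r$ and $P_{s,a}(s')=\phi(s,a)^\top\mu(s')$. Moreover $\|\theta_r\|_2\le\sqrt d$ and $\|\mu^\top f\|_2\le\sqrt d\|f\|_\infty$, where $\mu^\top f=\sum_s\mu(s)f(s)$.

These assumptions permit the usual lower bound. Zhou et al. (2021) show that Bernoulli bandits with means $\frac13+\langle a,\theta\rangle$, $a\in\{\pm1\}^{d'}$ and $\theta\in\{\pm c/\sqrt K\}^{d'}$ force regret $\Omega(d'\sqrt K)$ once $K\ge2d'^2$. To embed them, put $d'=d-2$, use the features $(1,a/\sqrt{d'},0)/\sqrt2$ at a fixed initial state, and move to an absorbing state with feature $e_d$.

**Notation.** Let $\iota=\log(4dHK/\delta)$. The symbol $\lesssim$ hides absolute constants, and $[x]_\eta$ is $x$ clipped to $[-\eta,\eta]$. Let $\bar H$ be the least power of two with $\bar H\ge H$. The letter $N$ ranges over powers of two up to $\bar H$, and $N(n)$ is the least one exceeding $n$.

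A *model* $M=(\theta^M_r,\mu^M)$ is any MDP satisfying Assumption 2 with mean rewards in $[0,1]$. Define
$$U_0^M=0,\qquad U^M_{n+1}(s)=\min\big\{1,\ \max_a\big(r^M(s,a)+P^M_{s,a}U^M_n\big)\big\},$$
and let $\pi^M$ be the greedy policy. Write $U^*$ for the true model. By Assumption 1, $U_n^*(s)$ is the optimal $n$-step value whenever $s$ can occur with $n$ steps left.

Recorded transitions are numbered $i=1,2,\dots$, with state $s_i$, feature $\phi_i$, reward $r_i$ and next state $s_i'\sim P_i$. We write $\mathbb E_i$ and $\mathrm{Var}_i$ for moments given the past up to the $i$-th action. The set $D_N$ contains the transitions with clock below $N$. For a set $D$ of transitions, let
$$\mathrm{Var}_D(f)=\sum_{i\in D}\mathrm{Var}_if(s_i'),\qquad \mathrm{QV}_D(f)=\sum_{i\in D}\big(f(s_i')-f(s_i)\big)^2,\qquad \mathrm{Up}_D(f)=\sum_{i\in D}\big(P_if-f(s_i)\big)_+ .$$

## 3 Technique Overview

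### 3.1 Technical Challenge

To avoid factors of $H$, samples from many time steps must be used to estimate each $PU_n^*$. With Lewis weights, estimating a fixed function $f$ from data $D$ costs regret $\widetilde O(d\sqrt{\mathrm{Var}_D(f)}+d)$. The bound $\|U^*_{n+1}-U^*_n\|_\infty\lesssim d/(n+1)$ gives $\mathrm{Var}_{D_{N(n)}}(U_n^*)=\widetilde O(dK)$. Three difficulties remain.

1. The bound on increments needs a monotone Bellman operator, and least-squares backups are not monotone.
2. A variance of $dK$ rather than $K$ loses a factor $\sqrt d$.
3. A union bound over value functions loses at least another $\sqrt d$.

### 3.2 Our Methods

**Technique 1: a nonnegative model on observed states.** We show that some such model is as accurate as regression on all relevant functions. The ellipsoid method then finds one that is accurate on its own value functions.

**Technique 2: multiscale sharing.** We expand a reference value function in the Haar basis in time. Each coefficient is estimated from data shared within a group. It upweights its own samples and discards a few noisy ones. If its variance still becomes large, it moves to a smaller group. A supermartingale argument on trees shows that polylogarithmically many groups suffice.

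**Technique 3: a fixed reference.** An upper bound that satisfies the Bellman inequality and is nearly tight at the initial state is nearly tight along every near-optimal trajectory. The union bound is therefore needed only for a small remainder.

## 4 Algorithm

The large absolute constants $C_1,\dots,C_5$ are chosen in that order. Put
$$p_0=C_3\iota,\qquad p_1=C_3d\iota,\qquad p_2=C_3d^2\iota^2,\qquad\lambda=d^{-3/2}.$$

**Weighted regression.** A *weighting* is a predictable sequence $\omega_i\ge0$. We identify a data set with its indicator. Define
$$\Lambda_0=\lambda^2I,\qquad w_i=\|\phi_i\|_{\Lambda_{i-1}^{-1}},\qquad \Lambda_i=\Lambda_{i-1}+\omega_i\phi_i\phi_i^\top/w_i .$$
With $\Lambda$ the current matrix, let
$$\hat\theta_\omega(f)=\Lambda^{-1}\sum_i\omega_i\phi_if(s_i')/w_i,\qquad \|x\|_\omega=\|x\|_\Lambda,\qquad\|x\|_\omega^*=\|x\|_{\Lambda^{-1}}.$$
The estimate $\hat\theta_r$ is defined in the same way from $D_{\bar H}$ with responses $r_i$.

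**Planning on observed states.** Set
$$\mathrm{rad}_N(f)=\sqrt{p_2\mathrm{QV}_{D_N}(f)}+p_2,\qquad \beta=\sqrt{p_2dK}+p_2d\iota,\qquad b_n(\phi)=C_2\beta\|\phi\|^*_{D_{N(n)}}.$$
Let $\mathcal X$ be the set of recorded states. A *candidate* $\nu$ has one vector $\nu_i\in\mathbb R^d$ per transition, with $\|\nu_i\|_2\le C_1p_2/\lambda$ and $\phi(s,a)^\top\nu_i\ge0$ for all $s\in\mathcal X$ and $a\in\mathcal A$. Writing $\phi=\phi(s,a)$, put
$$\nu f=\sum_i\nu_if(s_i'),\qquad \hat P_{s,a}f=\frac{\phi^\top\nu f}{\max\{1,\phi^\top\nu\mathbf 1\}}.$$
Starting from $V_0=0$, define for $n<\bar H$
$$Q_n(s,a)=\phi^\top\hat\theta_r+\hat P_{s,a}V_n+3b_n(\phi),\qquad T_{n+1}=\mathrm{clip}_{[0,2]}\max_aQ_n(\cdot,a),$$
$$V_{n+1}=\max\{V_{\lfloor N(n)/2\rfloor},\,T_{n+1}\}.$$
The candidate is *consistent* if
$$\|\nu f-\hat\theta_{D_N}(f)\|_{D_N}\le C_1\mathrm{rad}_N(f)\tag{1}$$
holds for $(f,N)=(\mathbf 1,\bar H)$ and for every pair $(V_n,N(n))$.

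> **Algorithm 1.** In each episode:
> 1. Run the ellipsoid method over $\nu$ until its center is a consistent candidate. Cut with a violated candidate constraint, or else with a violated inequality (1), holding $f$ fixed.
> 2. At clock $n$ and state $s$, play $\arg\max_aQ_n(s,a)$ if $V_{n+1}(s)=T_{n+1}(s)$. Otherwise wait.

**The reference.** Let $K_0=\lceil d^{23}\iota^6\rceil$. If $K\le K_0$, Algorithm 2 is Algorithm 1. Otherwise, its first phase runs Algorithm 1 for $K_0$ episodes, with $\mathcal X=\mathcal S$ and with $K_0$ in place of $K$ in $\beta$. Let $V^k$ be the values in episode $k$, and set
$$\bar U_n=\min_{k\le K_0}V^k_n\qquad(0\le n\le\bar H).$$
Extend this by $\bar U_n=0$ for $n<0$ and $\bar U_n=2$ for $n>\bar H$.

A model $M$ passes the *coarse test* if, for all $n<\bar H$, (1) holds for $(f,N)=(U_n^M,N(n))$ with $(\mu^M)^\top f$ in place of $\nu f$. Let $\mathcal M_0$ contain the models that, on the first-phase data, pass this test and satisfy $\|\theta_r^M-\hat\theta_r\|_{D_{\bar H}}\le C_2\beta/4$. The second phase starts with empty data sets.

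**Haar decomposition.** Let $m$ be the least power of two with $m\ge16d^3$, and let $\eta=10d/m$. Split each *block* $B=[N/2,N)$, $N\ge2$, into *windows* of length $\max\{1,|B|/m\}$. A *task* is a dyadic subinterval of $B$ longer than a window. For an integer interval $I$, let
$$A_I=\frac1{|I|}\sum_{n\in I}\bar U_n,\qquad F_I=A_{I+|I|}-A_{I-|I|}.$$
For a task $J$, let $\Delta_J=A_{\text{upper half of }J}-A_{\text{lower half of }J}$. If $n$ lies in window $I$ of block $B$ and $W=U_n^M-A_I$, telescoping gives
$$U_n^M=A_B+\sum_{\text{tasks }J\ni n}\pm\tfrac12\Delta_J+[W]_\eta+\big(W-[W]_\eta\big).\tag{2}$$

**Groups.** A *family* consists of the tasks of one length in one block. Each task has a *tier* $q$, a power of two. It starts at the least $q$ with $q^4\ge8m$.

To *pack* a stream of distinct dyadic intervals of equal length, put each arriving interval into the longest dyadic interval (*bin*) that contains it, lies in $B$, and holds fewer than $q$ items. For each family and tier we pack in three stages.

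1. Tasks entering the tier are packed.
2. A first-stage bin, when first used, is itself packed. There is a separate stream for each bin length.
3. A second-stage bin, when first used, is packed. There is a separate stream for each pair of first- and second-stage lengths.

A task $I$ thus receives bins $I'\subseteq I''\subseteq I'''$. Its *group* $g$ is given by its family, its tier and the three bin lengths. There are $O(\iota^3)$ groups per family and tier, and $O(\iota^6)$ in all.

Let $D(g)$ contain the transitions whose clock lay in a task belonging to $g$ at the time. For every task $I$ in the family of $g$, let $I'$ be its dyadic ancestor of the first-stage length. Define the weighting $\omega^{I,g}$ to be zero outside $D(g)$, and as follows on $D(g)$, together with a variance proxy $z_i$.

| Transition $i\in D(g)$ | $\omega_i^{I,g}$ | $z_i$ |
|---|---|---|
| clock in $I$ | $q^2$ | $\frac4{\lvert I\rvert}\sum_{n\in I}\big(\bar U_n(s_i')-\bar U_{n+1}(s_i)\big)^2$ |
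| clock not in $I$, and $F_{I'}(s_i)\le1/q$ | $1$ | $\big(\Delta_I(s_i')-\Delta_I(s_i)\big)^2$ |
| otherwise | $0$ | $0$ |

The *load* of $I$ in $g$ is $Z_{I,g}=\sum_i(\omega_i^{I,g})^2z_i$.

**Confidence region.** Let $\alpha=C_5\iota^2\sqrt K$. A model passes the *fine test* if $\|\theta_r^M-\hat\theta_r\|_{D_{\bar H}}\le\alpha$ and, for $1\le n<H$, each function $f$ in (2) has $\|(\mu^M)^\top f-\hat\theta_\omega(f)\|_\omega$ at most the radius below.

| $f$ | $\omega$ | Radius |
|---|---|---|
| $A_B$ and $[W]_\eta$ | $D_{N(n)}$ | $\alpha$ |
| $\Delta_J$ | $\omega^{J,g}$, with $g$ the current group of $J$ | $\alpha$ |
| $W-[W]_\eta$ | $D(I)$, the transitions with clock in the window $I$ | $\alpha/m$ |

> **Algorithm 2.** Run the first phase. Then, in each episode $k$:
> 1. While some task has load above $C_4\iota^3K$ in its current group, move it from its tier $q$ to tier $q/2$. It keeps its slot in its old bin.
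> 2. Among the $M\in\mathcal M_0$ that pass the coarse and fine tests on the second-phase data, choose one maximizing $U_H^M(s_1^k)$. Play $\pi^M$.

If a step of either algorithm fails, the learner continues arbitrarily. We show that with high probability this never happens.

## Appendix A. Technical Lemmas

A statement holds *at level $p$* if it holds for all prefixes of the data, except with probability $\mathrm{poly}(dHK)e^{-p}$. For adapted variables with $|X_i|\le b$, Freedman's inequality gives, at level $p$,
$$\Big|\sum(X_i-\mathbb E_iX_i)\Big|\lesssim\sqrt{p\textstyle\sum\mathrm{Var}_iX_i}+bp.\tag{F}$$
If also $X_i\ge0$, it follows that
$$\textstyle\sum X_i\le2\sum\mathbb E_iX_i+O(bp),\qquad\sum\mathbb E_iX_i\le2\sum X_i+O(bp).\tag{C}$$
In particular, $\mathrm{Var}_D(f)\lesssim\mathrm{QV}_D(f)+p$ for predictable $D$ and $|f|\le2$.

**Lemma 1.** *Let $\omega$ take values in $[0,\gamma]$, where $1\le\gamma\le\mathrm{poly}(d)$.*

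*(a) $\sum_i\log(1+\omega_iw_i)=\log(\det\Lambda/\det\Lambda_0)\lesssim d\iota$.*

*(b) If $\omega\le\omega'$, then $\Lambda_i\preceq\Lambda_i'$ and $w_i\ge w_i'$ for all $i$.*

*(c) Suppose the responses satisfy $|y_i|\le2$ and $\mathbb E_iy_i=\phi_i^\top\theta$, with $\|\theta\|_2\le2\sqrt d$. At level $p$,*
$$\|\hat\theta_\omega-\theta\|_\omega\lesssim\sqrt{p\textstyle\sum_i\omega_i^2\mathrm{Var}_iy_i}+\gamma p.$$

*(d) Let $\gamma>1$, and let $\omega$ vanish outside $D$ and take values in $\{0,1,\gamma\}$. Let $l_i=\log(1+w_i^D)$, where $w_i^D$ is computed with the weighting $D$. Then*
$$\sum_{\omega_i=\gamma}\log(1+\gamma w_i)\le\gamma\sum_{\omega_i=\gamma}l_i+\sum_{i\in D,\ \omega_i=0}l_i.$$

*Proof.* (a) The identity is the matrix determinant lemma. Since $w_i\ge\|\phi_i\|_2/\|\Lambda_{i-1}\|^{1/2}$, we have $\|\Lambda_i\|^{1/2}\le\|\Lambda_{i-1}\|^{1/2}+\omega_i$. This gives the bound.

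(b) Use induction on $i$.

(c) Let $\xi_i=y_i-\phi_i^\top\theta$ and $Y_i=\Lambda_i^{-1/2}\sum_{j\le i}\omega_j\xi_j\phi_j/w_j$. Then $\|Y_i\|\le\|Y_{i-1}+\omega_i\xi_iu_i\|$, where $u_i=\Lambda_{i-1}^{-1/2}\phi_i/w_i$ is a predictable unit vector. The Hessian of $\cosh\|x\|$ has norm at most $\cosh\|x\|$. So for $0<t\le1/(4\gamma)$, Taylor's theorem gives
$$\mathbb E_i\cosh(t\|Y_i\|)\le(1+2t^2\omega_i^2\mathrm{Var}_iy_i)\cosh(t\|Y_{i-1}\|).$$
By Ville's inequality, $t\|Y_i\|\le2t^2\sum_{j\le i}\omega_j^2\mathrm{Var}_jy_j+p+1$ for all $i$, except with probability $e^{-p}$. Take a union bound over a dyadic grid of $t$ and optimize. Regularization adds at most $\lambda\|\theta\|_2\le2$.

(d) Let $\omega^+=\max\{\omega,\mathbf 1_D\}$. By (a) and (b), $\sum\log(1+\omega_iw_i)\le\sum\log(1+\omega_i^+w_i^+)$ and $w_i^+\le\min\{w_i,w_i^D\}$. Each term with $\omega_i=1$ is at least as large on the left as on the right, so these terms can be deleted from both sides. Conclude with $\log(1+\gamma x)\le\gamma\log(1+x)$. ∎

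Call an episode *stable* for $\omega$ if $\det\Lambda$ at most doubles during it. By (a), only $O(d\iota)$ episodes are unstable. In a stable episode, with the norm taken at its start,
$$\omega_i\|\phi_i\|^*_\omega\le\sqrt2\,\omega_iw_i\le3\log(1+\omega_iw_i).\tag{3}$$

**Lemma 2.** *Let $D$ be predictable and consist of at most $k$ paths (runs of consecutive transitions). Let $f,g:\mathcal S\to[0,2]$ and $0<\eta\le2$. At level $p$:*

*(a) $\mathrm{Var}_D(f)+\mathrm{QV}_D(f)\lesssim k+\mathrm{Up}_D(f)+p$.*

*(b) $\mathrm{Var}_D([f-g]_\eta)\lesssim\eta\big(k+\mathrm{Up}_D(f)+\mathrm{Up}_D(g)\big)+p$.*

*Moreover, for a single path ending at a state $x$:*

*(c) $\mathbb E\,\mathrm{QV}_D([f]_\eta)\le2\eta\,\mathbb E\big[f(x)+\sum_{i\in D}|P_if-f(s_i)|\big]$.*

*Proof.* Sum the identity
$$(y'-y)^2=(2-y')^2-(2-y)^2+2(2-y)(y'-y)\tag{4}$$
with $y=f(s_i)$ and $y'=f(s_i')$. By (F),
$$\mathrm{QV}_D(f)\lesssim k+\mathrm{Up}_D(f)+\sqrt{p\mathrm{Var}_D(f)}+p.$$
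Together with $\mathrm{Var}_D(f)\lesssim\mathrm{QV}_D(f)+p$, this gives (a).

Let $\Psi(y)=\int_0^y[t]_\eta\,dt$. It is convex with a $1$-Lipschitz derivative, and $0\le\Psi(y)\le\eta|y|$. Hence
$$\tfrac12\big([y']_\eta-[y]_\eta\big)^2\le\Psi(y')-\Psi(y)-[y]_\eta(y'-y).$$
Summing and taking expectations gives (c). Summing for $W=f-g$ and using (F) gives
$$\mathrm{QV}_D([W]_\eta)\lesssim\eta\Big(k+\sum_D|P_iW-W(s_i)|+\sqrt{p\mathrm{Var}_D(W)}+p\Big).$$
Finally,
$$\sum_D|P_if-f(s_i)|=2\mathrm{Up}_D(f)+\sum_D\big(f(s_i)-P_if\big)\lesssim k+\mathrm{Up}_D(f)+p$$
by telescoping, (F) and (a). The same holds for $g$, and (b) follows. ∎

The next lemma is the total-variation argument of Zhang et al. (2024), proved here with a barycentric spanner (Awerbuch & Kleinberg, 2008).

**Lemma 3.** *Let $f_0\le f_1\le\cdots$ map a finite set to $[0,2]$. Let $\mathcal P$ be a finite set of sub-probability vectors on it, spanning at most $d$ dimensions. Suppose $\|f_{n+1}-f_n\|_\infty\le\max_{v\in\mathcal P}v^\top(f_n-f_{n-1})$ for $n\ge1$. Then $\|f_{n+1}-f_n\|_\infty\le8d/N(n)$. In particular, this holds for $U^M$ for every model $M$.*

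*Proof.* Choose a basis $\{v_j\}\subseteq\mathcal P$ of maximal volume. By Cramer's rule every $v\in\mathcal P$ has coefficients in $[-1,1]$, so $v\le\sum_jv_j$ entrywise. The norms $\|f_{n+1}-f_n\|_\infty$ therefore sum to at most $2+2d$. They are nonincreasing, so the $n$-th is at most $4d/(n+1)\le8d/N(n)$. ∎

**Lemma 4.** *Suppose that at the start of episode $k$ we have functions $V_n^k:\mathcal S\to[0,2]$ with $V_0^k=0$, and errors $e_n^k\ge0$, such that:*

- *$V^k_{n+1}(s)\le V^k_n(s)$ whenever $\pi^k$ waits;*
- *$V^k_{n+1}(s)\le r(s,a)+P_{s,a}V_n^k+e_n^k(\phi(s,a))$ whenever $\pi^k$ plays $a$.*

*Let $e_i$ be the error at transition $i$. At level $p_0$,*
$$\sum_k\big(V_H^k-V^{\pi^k}\big)(s_1^k)\lesssim\sum_k\min\Big\{1,\sum_{i\in\text{episode }k}e_i\Big\}+\iota.$$

*Proof.* Unroll the inequalities, stopping just before the running sum of errors would exceed $1$. Rewards are nonnegative and $V_n^k\le2$, so the $k$-th gap is at most $3\,\mathbb E\min\{1,\sum e_i\}$. Apply (C) over episodes. ∎

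## Appendix B. Regret Analysis (Proof of Theorem 1)

### B.1 The Successful Event

Every $U_n^M$ lies in
$$\mathcal F_1=\big\{\mathrm{clip}_{[0,1]}\max_a\phi(\cdot,a)^\top\theta:\|\theta\|_2\le2\sqrt d\big\}.$$
For every candidate, $V_n$ is a maximum of $O(\iota)$ functions of the form
$$\mathrm{clip}_{[0,2]}\max_a\Big(\phi^\top\theta+\frac{\phi^\top\theta'}{\max\{1,\phi^\top\theta''\}}+\|\Gamma\phi\|_2\Big)$$
with parameters bounded by $\mathrm{poly}(dHK\iota)$. Let $\mathcal F$ consist of these maxima, $\mathcal F_1$ and $\mathbf 1$.

Each concentration inequality in Appendix A changes by $O(1)$ under an inverse-polynomial perturbation of its functions. A union bound over a net therefore makes it uniform at the following levels:

- $p_0$, for polynomially many fixed functions and weightings;
- $p_1$, for classes with $O(d)$ parameters, such as $\mathcal F_1$;
- $p_2$, for classes with $O(d^2\iota)$ parameters, such as $\mathcal F$.

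This requires polynomially bounded parameter ranges and Lipschitz constants, which all our classes have. We work on the event, of probability at least $1-\delta$, that all instances used below hold. On it, Lemma 1(c), (C) and $\sum r_i^2\le K$ give
$$\|\hat\theta_{D_N}(f)-\mu^\top f\|_{D_N}\lesssim\mathrm{rad}_N(f)\quad(f\in\mathcal F),\qquad\|\hat\theta_r-\theta_r\|_{D_{\bar H}}\lesssim\sqrt{p_0K}+p_0.\tag{5}$$

### B.2 Regret Decomposition

The following two lemmas are proved in Appendix B.4.

**Lemma 5.** *In every episode, the ellipsoid method finds a consistent candidate in polynomially many iterations.*

**Lemma 6.** *Let $f\in\mathcal F$. Suppose numbers $y_i\ge0$, $i\in D_N$, satisfy*
$$|y_i-P_if|\lesssim\mathrm{rad}_N(f)\|\phi_i\|_{D_N}^*,\qquad\min\{2,y_i\}\le f(s_i)+8d/N.$$
*Then $\mathrm{rad}_N(f)\lesssim\beta$, and $\mathrm{Up}_D(f)\lesssim|D|d/N+d\iota\beta$ for all $D\subseteq D_N$.*

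Fix a consistent candidate. For $s\in\mathcal X$, the rows $\hat P_{s,a}$ are sub-probability vectors on $\mathcal X$ spanning at most $d$ dimensions. Within a block, the map $V_n\mapsto V_{n+1}$ is fixed and monotone on $\mathcal X$, and its first step does not decrease $V$. So $V_n$ is nondecreasing in $n$ on $\mathcal X$.

By Lemma 1(b), $b_n\le b_{n-1}$. Thus for $s\in\mathcal X$,
$$(V_{n+1}-V_n)(s)\le(T_{n+1}-T_n)_+(s)\le\max_a\hat P_{s,a}(V_n-V_{n-1}).$$
Lemma 3 yields
$$0\le V_{n+1}-V_n\le8d/N(n)\quad\text{on }\mathcal X.\tag{6}$$

Let $N=N(n)$. Apply (1) and (5) to $V_n$, and to $\mathbf 1$ to control the normalization in $\hat P$. For every $(s,a)$ this gives
$$|(\hat P_{s,a}-P_{s,a})V_n|\lesssim\mathrm{rad}_N(V_n)\|\phi\|^*_{D_N}.$$
Since $\phi^\top\hat\theta_r+3b_n\ge0$, we have $\min\{2,\hat P_iV_n\}\le V_{n+1}(s_i)$. By (6), Lemma 6 applies with $y_i=\hat P_iV_n$. For large $C_2$ we conclude that, for all $(s,a)$,
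$$r(s,a)+P_{s,a}V_n+2b_n(\phi)\ \le\ Q_n(s,a)\ \le\ r(s,a)+P_{s,a}V_n+4b_n(\phi).\tag{7}$$

### B.3 Putting All Pieces Together

By (7) and induction, $V_n\ge U_n^*$. When the policy waits, $V_{n+1}(s)=V_{\lfloor N(n)/2\rfloor}(s)\le V_n(s)$. So Lemma 4 applies with $e_n=4b_n$.

There are $O(\iota)$ sets $D_N$. Charge $1$ to each episode that is unstable for one of them, and use (3) and Lemma 1(a) for the other episodes. This gives
$$\mathrm{Regret}(K)\le\sum_k\big(V_H^k-V^{\pi^k}\big)(s_1^k)\lesssim d\iota^2\beta\lesssim d^{2.5}\iota^3\sqrt K+d^4\iota^5.\tag{8}$$
If $K\ge d^3$, then $d^4\le d^{2.5}\sqrt K$. Otherwise the regret is at most $K\le d^{2.5}\sqrt K$. Each ellipsoid iteration, and each evaluation of the policy, takes polynomial time. ∎

### B.4 Missing Proofs

**Proof of Lemma 5.** Write $p=p_2$. Ignore states with $\mu(s)=0$, which are never next states. Define
$$\rho_N(s)=\lambda\|\mu(s)\|_2+\sum_{i\in D_N}P_i(s),\qquad\psi_N=\mu/\rho_N,\qquad\rho=\rho_{\bar H},\qquad\psi=\psi_{\bar H}.$$
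Applying Assumption 2 to the sign of each coordinate of $\mu$ gives $\lambda\sum_s\|\mu(s)\|_2\le1$. For any $x$, we have $\lambda\|x\|_2\le\|x\|_{D_N}$ and $|\phi_i^\top x|\le w_i\|x\|_{D_N}$. Hence
$$\|x\|_{D_N}^2\le\|x\|_{D_N}\Big(\lambda\|x\|_2+\sum_{i\in D_N}|\phi_i^\top x|\Big),$$
and taking $x=\mu(s)$ gives
$$\|\mu(s)\|_{D_N}\le\rho_N(s).\tag{9}$$

The function $\psi_N$ depends on the data only through the vector $\sum_{i\in D_N}\phi_i$. It is bounded by $1/\lambda$, and it is $\lambda^{-2}$-Lipschitz in that vector on the cone generated by the features. So the functions below belong to fixed classes with $O(d^2\iota)$ parameters, and (F) and (C) apply to them at level $p$.

*Step 1: calibrated importance weights.* Let $\mathcal G$ be the set of functions $g=\sum_N\psi^\top\Gamma_N\psi_N$ with $\|\Gamma_N\|_F\le4K^2H^2$ and $\|g\|_\infty\le2$. It is convex, compact and symmetric. By (F) and (C), for an absolute constant $C$,
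$$\sum_i\big(P_ig-g(s_i'))\le C\sqrt{p\textstyle\sum_ig(s_i')^2}+Cp\qquad(g\in\mathcal G).$$
Equivalently,
$$\max_{g\in\mathcal G}\ \min_{\|u\|_2\le C\sqrt p}\ \sum_i\big(P_ig-(1+u_i)g(s_i')\big)\le Cp.$$
By the minimax theorem, one vector $u$ works for all $g$. Put $\kappa_i=(1+u_i)_+$. Since $\sum_i|\kappa_i-1-u_i|\le\|u\|_2^2$,
$$\|\kappa-\mathbf 1\|_2\lesssim\sqrt p,\qquad\Big|\sum_i\big(\kappa_ig(s_i')-P_ig\big)\Big|\lesssim p\quad(g\in\mathcal G).\tag{10}$$
Set $\nu_i^\circ=\kappa_i\psi(s_i')$. Then $\phi^\top\nu_i^\circ\ge0$ for every feature, and $\|\nu_i^\circ\|_2\lesssim p/\lambda$.

*Step 2: accuracy.* Fix $f\in\mathcal F$, $N$, and $y$ with $\|y\|^*_{D_N}\le1$. Let $h=y^\top\psi$. By (9), $|h|\le\rho_N/\rho\le1$, and
$$y^\top(\nu^\circ f-\mu^\top f)=\sum_i\big(\kappa_i(hf)(s_i')-P_i(hf)\big)+O(1).$$
Let $z=\sum_{i\in D_N}\phi_iP_if$ and $\bar f=\psi_N^\top z$. The value $\bar f(s)$ is a convex combination of the numbers $P_if$, with weights $P_i(s)/\rho_N(s)$, and of $0$. Also $\|y\|_2,\|z\|_2\le2KH$. Hence $h\bar f\in\mathcal G$, and by (10) it contributes $O(p)$ to the sum.

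For the rest, $g=h(f-\bar f)$, Jensen's inequality gives
$$\sum_iP_ig^2\le\sum_s\rho_N(s)\big(f(s)-\bar f(s)\big)^2\le\mathrm{Var}_{D_N}(f)+4.$$
By (10), (F) and (C), its contribution is at most
$$\|\kappa-\mathbf 1\|_2\sqrt{\textstyle\sum_ig(s_i')^2}+\Big|\sum_i\big(g(s_i')-P_ig\big)\Big|\lesssim\mathrm{rad}_N(f).$$
With (5), this shows that for large $C_1$, $\nu^\circ$ satisfies (1) with constant $C_1/2$, for all $f\in\mathcal F$ and all $N$.

*Step 3: termination.* Every feature satisfies $\phi^\top\mu^\top\mathbf 1=1$. Take $\varepsilon=(dHK)^{-3}$. The ball of radius $\varepsilon$ around $(\nu_i^\circ+\varepsilon\mu^\top\mathbf 1)_i$ consists of candidates satisfying (1) for all $f\in\mathcal F$ and all $N$. For fixed $f$, constraint (1) is convex in $\nu$, so no cut removes any part of this ball. The usual volume argument bounds the number of iterations. ∎

**Proof of Lemma 6.** Since $\|\phi_i\|_{D_N}^*\le w_i$,
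$$\big(P_if-f(s_i)\big)_+\lesssim d/N+\mathrm{rad}_N(f)\min\{1,w_i\}.$$
By Lemma 1(a), $\mathrm{Up}_D(f)\lesssim|D|d/N+d\iota\,\mathrm{rad}_N(f)$. The set $D_N$ has at most $K$ paths and $KN$ transitions. Lemma 2(a) therefore gives
$$\mathrm{rad}_N(f)^2\lesssim p_2\big(dK+d\iota\,\mathrm{rad}_N(f)+p_2\big),$$
so $\mathrm{rad}_N(f)\lesssim\beta$. ∎

## Appendix C. Regret Analysis (Proof of Theorem 2)

For $K\le K_0$ the claim follows from Theorem 1, so assume $K>K_0$. We use the successful event of Appendix B.1 for both phases. For the second phase we condition on the first, so that $\bar U$ is fixed.

### C.1 Regret Decomposition

Since $\mathcal X=\mathcal S$ in the first phase, (6) and (7) hold at every state. Taking the minimum over $k$ gives, for all $s$, $a$ and integers $n$,
$$\bar U_n\le\bar U_{n+1},\qquad P_{s,a}\bar U_n\le\bar U_{n+1}(s).\tag{11}$$
For $0\le n<\bar H$ it also gives
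$$\bar U_{n+1}-\bar U_n\le8d/N(n),\qquad\bar U_{n+1}(s)\ge\min\{2,\ r(s,a)+P_{s,a}\bar U_n\}.\tag{12}$$

The next three lemmas are proved in Appendix C.3.

**Lemma 7.** *We have $\mathbb E_{s_1}(\bar U_H-U^*_H)(s_1)\lesssim d^{-9}$. The true model lies in $\mathcal M_0$. Every $M\in\mathcal M_0$ satisfies*
$$2U_n^*-\bar U_n\le U_n^M\le\bar U_n,\qquad V^{\pi^M}\ge2U^M_H-\bar U_H.$$

**Lemma 8.** *No task leaves tier $2$. For each group $g$,*
$$\sum_I\ \sum_{i\in D(g)\cap D(I)}\|\phi_i\|^*_{\omega^{I,g}}\lesssim d\iota.$$
*Here $I$ ranges over the tasks that ever belong to $g$, and $D(I)$ is the set of transitions with clock in $I$. Only episodes stable for $\omega^{I,g}$ are counted, and norms are taken at the start of the episode.*

**Lemma 9.** *In every episode of the second phase, the true parameters $(\theta_r,\mu)$ satisfy the inequalities of the fine test for the functions in (2), for every $M\in\mathcal M_0$ that passes the coarse test. In particular, the true model is available in step 2.*

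By Lemma 9, the chosen model satisfies $U_H^M(s_1^k)\ge V^*(s_1^k)$. Both it and the true model are within the stated radius of each estimate. By (2), Lemma 4 applies to $V^k=U^M$ with
$$e_n(\phi)=2\alpha\Big(\|\phi\|^*_{D_{\bar H}}+2\|\phi\|^*_{D_{N(n)}}+\sum_{J\ni n}\|\phi\|^*_{\omega^{J,g(J)}}+\frac1m\|\phi\|^*_{D(I)}\Big).\tag{13}$$
Here $I$ is the window of $n$ and $g(J)$ is the current group of $J$. For $n=0$ only the first term is present.

### C.2 Putting All Pieces Together

At most $O(m\iota^2)$ weightings ever appear in (13), so $\widetilde O(d^4)$ episodes are unstable for one of them. Sum (13) over the other episodes.

- The first two terms give $\widetilde O(\alpha d)$, by (3) and Lemma 1(a).
- The third gives $\widetilde O(\alpha d)$, by Lemma 8 applied to $O(\iota^6)$ groups.
- The fourth gives $O(\alpha d\iota/m)$ for each of the $O(m\iota)$ windows.

The second phase therefore has regret $\widetilde O(d\sqrt K+d^4)$. By (8), the first phase has regret $\widetilde O(d^{2.5}\sqrt{K_0})$, which is both $\widetilde O(d^{14})$ and $\widetilde O(d^{2.5}\sqrt K)$. ∎

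### C.3 Missing Proofs

In a second-phase episode, let $x_n$ be the state with $n$ steps left, so that the tick with clock $n$ leads from $x_{n+1}$ to $x_n$. For $n>H$, set $x_n=x_H$ and regard the extra ticks as waits. By (11), for every shift $j$ the process $\bar U_{n+j}(x_n)$ is a supermartingale as $n$ decreases.

#### C.3.1 The Reference (Proof of Lemma 7)

The function $V^k$ does not depend on $s_1^k$. So (8) and (C) give
$$K_0\,\mathbb E_{s_1}(\bar U_H-U_H^*)\le\sum_{k\le K_0}\mathbb E_{s_1}(V_H^k-U_H^*)\lesssim d^{2.5}\iota^3\sqrt{K_0},$$
which is the first claim. The second follows from (5).

Let $M\in\mathcal M_0$. By Lemma 3, $P_i^MU_n^M\le U_{n+1}^M(s_i)\le U_n^M(s_i)+8d/N(n)$. Hence Lemma 6 applies with $y_i=P_i^MU_n^M$. Bonuses decrease with $k$, so for every $k\le K_0$ and all state-action pairs,
$$|r^M-r+(P^M-P)U_n^M|\le b_n^k,\qquad V^k_{n+1}\ge\min\{2,\ r+PV_n^k+2b_n^k\}.$$
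Three inductions on $n$ follow from these inequalities.

- $U_n^M\le V_n^k$. This is immediate.
- $U_n^M+V_n^k\ge2U_n^*$. The step is trivial if $V_{n+1}^k(s)=2$ or $U_{n+1}^M(s)=1$. Otherwise the sum is at least $2r(s,a)+P_{s,a}(U_n^M+V_n^k)$ for every $a$.
- $2U_n^M-V_n^k$ is at most the $n$-step value of $\pi^M$. The step is trivial if $V^k_{n+1}(s)=2$. Otherwise $(2U^M_{n+1}-V^k_{n+1})(s)\le r(s,a)+P_{s,a}(2U_n^M-V_n^k)$ for the action $a$ of $\pi^M$.

Take the minimum of $V^k$ over $k$. ∎

#### C.3.2 Drift on a Tree

A *$q$-tree* has node sets $S_0=\{B\},S_1,\dots,S_4$. Each $S_j$ consists of dyadic intervals of one length. Each node lies inside its parent, and each parent has at most $q$ children.

For $I=[I_-,I_+)$, let $\mathrm{osc}_I=\bar U_{I_+}-\bar U_{I_-}$, and let $3I$ be the union of $I$ and its two neighbors of the same length. Monotonicity gives
$$0\le\Delta_I\le\mathrm{osc}_I\le F_I\le\mathrm{osc}_{3I},\qquad\sum_{I\in S_j}\mathrm{osc}_I\le2,\qquad\sum_{I\in S_j}\mathrm{osc}_{3I}\le6.\tag{14}$$
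For one episode under any policy, let
$$\mathrm{dr}_J(f)=\mathbb E\sum_{n\in J}|P_nf-f(x_{n+1})|,$$
where $P_n$ is the conditional law of $x_n$ at tick $n$.

**Lemma 10.** *Fix a $q$-tree and $j\le4$. For each $I\in S_j$, let $\tilde I\subseteq3I$ be an interval with $|\tilde I|\ge|I|/2$. Then*
$$\sum_{I,J\in S_j}\mathrm{dr}_J(A_{\tilde I})\lesssim q^{j+1}.$$

*Proof.* For $|I|=|J|$, put
$$G(I,J)=\mathbb E\big[\bar U_{I_+}(x_{J_+})-\bar U_{I_-}(x_{J_-})\big],\qquad\Sigma_j=\sum_{I,J\in S_j}G(I,J).$$
Let $I,J$ have parents $I',J'$, and let $Y_n=\bar U_{n+I'_--J'_-}(x_n)$. For $n\in[J'_-,J'_+]$, the index of $\bar U$ lies in $[I'_-,I'_+]$. Therefore
$$G(I,J)\le\mathbb E[Y_{J_+}-Y_{J_-}]+\mathbb E\big[\mathrm{osc}_{I'}(x_{J_+})+\mathrm{osc}_{I'}(x_{J_-})\big].$$
Since $Y$ is a supermartingale, the first term sums to at most $G(I',J')$ over the children $J$ of $J'$. With (14) and $|S_j|\le q^j$, we get $\Sigma_j\le q\Sigma_{j-1}+4q^{j+1}$. As $\Sigma_0\le2$, it follows that $\Sigma_j\lesssim q^{j+1}$.

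By (11), $P_nA_{\tilde I}-A_{\tilde I}(x_{n+1})\le\mathrm{osc}_{\tilde I}(x_{n+1})/|\tilde I|$. Use $|t|=-t+2t_+$ and telescope the first part. This gives
$$\mathrm{dr}_J(A_{\tilde I})\le G(I,J)+\mathbb E\Big[\mathrm{osc}_{3I}(x_{J_+})+\mathrm{osc}_{3I}(x_{J_-})+\frac4{|J|}\sum_{n\in J}\mathrm{osc}_{3I}(x_{n+1})\Big].$$
By (14), the sum over $I$ and $J$ is at most $\Sigma_j+36q^j$. ∎

#### C.3.3 The Groups (Proof of Lemma 8)

*Step 1: groups are trees.* Suppose that at most $q^4/8$ tasks of a family ever enter tier $q\ge2$. In a packing of $t$ items, a bin other than $B$ is used only if its dyadic parent is full. So at most $\max\{1,2t/q\}$ bins of any one length are used. After three stages, each group has at most $q$ third-stage bins. Hence the tasks that ever belong to a group are the leaves of a $q$-tree, whose inner nodes are their bins and $B$.

*Step 2: the total load of such a group is $O(q^4K)$.* Fix a $q$-tree with leaf length $\ell$. For one episode, let $\mathrm{QV}_J$ denote quadratic variation over the ticks in $J$, and define
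$$X=\sum_{I,J\in S_4}\mathrm{QV}_J\big([\Delta_I]_{1/q}\big)+\sum_{I',J'\in S_3}\mathrm{QV}_{J'}(F_{I'})+\frac{q^4}\ell\sum_{|j|<\ell}\sum_{n\in B}\big(\bar U_{n+j}(x_n)-\bar U_{n+j+1}(x_{n+1})\big)^2.$$

We first show that, for the tree of a group $g$, the episode adds at most $4X$ to $\sum_{I\in S_4}Z_{I,g}$. The last sum in $X$ accounts for the transitions of weight $q^2$. A transition of weight $1$ has $\Delta_I(s_i)\le F_{I'}(s_i)\le1/q$, so
$$z_i\le2\big([\Delta_I(s_i')]_{1/q}-[\Delta_I(s_i)]_{1/q}\big)^2+2\big(\Delta_I(s_i')-1/q\big)_+^2.$$
The first term is counted in the first sum in $X$. For the second term, $\sum_{I\subseteq I'}\Delta_I\le F_{I'}$ gives
$$\sum_{I\subseteq I'}\big(\Delta_I(s_i')-1/q\big)_+^2\le\big(F_{I'}(s_i')-1/q\big)_+^2\le\big(F_{I'}(s_i')-F_{I'}(s_i)\big)^2,$$
which is counted in the second sum.

Next, $\mathbb EX\lesssim q^4$ under every policy:

- For the first sum, use Lemma 2(c) with clipping level $1/q$, (14), and Lemma 10 with $j=4$. The result is $O(q^{-1}q^5)$.
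- For the second, use the same three facts with clipping level $2$ and $j=3$.
- For the third, (4) shows that a supermartingale in $[0,2]$ has expected quadratic variation at most $4$.

Finally we pass to high probability. On a single path over $J$, we have $\mathrm{Up}(A_{\tilde I})\le2|J|/|\tilde I|\le4$. Lemma 2(a) at level $p_0$ then bounds every quadratic variation in $X$ by $O(\iota)$; for the third sum, include the clock in the state. There are only polynomially many such variations, so $X\le Cq^8\iota$ for all trees and episodes.

Apply (C) over episodes to $\min\{X,Cq^8\iota\}$, with a union bound over all groups and their at most $2^m$ possible leaf sets. Simultaneously for all trees,
$$\sum_kX_k\lesssim q^4K+q^8\iota(m+\iota)\lesssim q^4K,$$
because $q^4\lesssim m$ and $K\gtrsim m^2\iota^2$.

*Step 3: few tasks move.* The hypothesis of Step 1 holds at the initial tier. Suppose it holds at tier $q$. By Step 2, the $O(\iota^3)$ groups of this family and tier have total load $O(\iota^3q^4K)$. Each task that leaves has load above $C_4\iota^3K$, and loads never decrease. For large $C_4$, at most $q^4/128=(q/2)^4/8$ tasks leave. This is the hypothesis for tier $q/2$. At $q=2$ it shows that no task leaves.

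*Step 4: widths.* By (14), a transition has $F_{I'}(s_i)>1/q$ for at most $6q$ nodes $I'\in S_3$. So each $i\in D(g)$ has weight $0$ for at most $6q^2$ leaves, and weight $q^2$ for exactly one. Apply (3) and Lemma 1(d) with $D=D(g)$ and $\gamma=q^2$, and sum over the leaves. The sum in the lemma is at most
$$\frac3{q^2}\,(q^2+6q^2)\sum_{i\in D(g)}l_i\lesssim d\iota.\qquad∎$$

#### C.3.4 The Confidence Region (Proof of Lemma 9)

*Fixed functions.* The reward inequality follows from (5). By (11), $\mathrm{Up}_{D_N}(A_B)\le KN\cdot2/|B|=4K$. So Lemmas 2(a) and 1(c) give radius $O(\sqrt{\iota K})$ for $A_B$.

For a task $I$, we have $\Delta_I=\frac2{|I|}\sum_{n\in I}\pm\bar U_n$. By convexity, $\mathrm{Var}_i\Delta_I(s_i')\le\mathbb E_iz_i$ for the transitions of weight $q^2$. The same inequality is immediate for those of weight $1$. After step 1 of Algorithm 2 the current load is at most $C_4\iota^3K$, by Lemma 8. Then (C) and Lemma 1(c), at level $p_0$, give radius $O(\iota^2\sqrt K)$.

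*Functions depending on $M$.* We use induction on the episode. Say that an episode *strays* at the first state $x_n$ with $(\bar U_n-U_n^*)(x_n)>d/m$.

Consider an earlier episode of the second phase, with policy $\pi$. Until it strays we have $\bar U_n(x_n)<2$. So by (12), the accumulated reward plus $\bar U_n(x_n)$ is a supermartingale up to that time. Stop at the straying index $\tau$, with $\tau=0$ if there is none. The accumulated reward plus $U_\tau^*(x_\tau)$ has mean at least $V^\pi(s_1)$. Therefore
$$\frac dm\Pr(\text{stray}\mid s_1)\le(\bar U_H-V^\pi)(s_1)\le2(\bar U_H-U_H^*)(s_1).$$
The last step uses Lemma 7 and optimism, which holds by the induction hypothesis. Averaging over $s_1$ shows that each earlier episode strays with conditional probability $O(d^{-7})$. By (C), only $O(K/d^7)$ of them have strayed.

Now fix $M\in\mathcal M_0$ passing the coarse test. Fix a clock $n$ in window $I$, and let $N=N(n)$ and $W=U_n^M-A_I$. As in the proof of Lemma 7, Lemma 6 applies to $U_n^M$, now on the second-phase data. Since $K>K_0$, we have $d\iota\beta\lesssim K/d^7$. Together with (12), this gives
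$$\mathrm{Up}_D(U_n^M)+\mathrm{Up}_D(A_I)\lesssim|D|d/N+K/d^7\qquad(D\subseteq D_N).\tag{15}$$
By Lemma 2(b), $\mathrm{Var}_{D_N}([W]_\eta)\lesssim\eta dK+p_1\lesssim K/d$. Lemma 1(c) at level $p_1$ gives radius $O(\sqrt{\iota K})$ for $[W]_\eta$.

It remains to treat $R=W-[W]_\eta$. Suppose $j\in I$ and $(\bar U_j-U_j^*)(x)\le d/m$. By Lemma 3, Lemma 7 and (12),
$$|W(x)|\le|U_n^M-U_j^M|(x)+|U_j^M-\bar U_j|(x)+|\bar U_j-A_I|(x)\le\frac{4d+2d+4d}m=\eta,$$
so $R(x)=0$. Split $D(I)$ into two predictable parts.

- **The episode has not yet strayed.** Then $\mathrm{Var}_iR(s_i')$ is at most $4$ times the conditional probability of straying at $s_i'$. By (C), these terms sum to $O(K/d^7)$.
- **The episode has already strayed.** These transitions form $O(K/d^7)$ paths of length at most $|I|$. If $|I|=1$, their total variance is $O(K/d^7)$ because $R$ is bounded. Otherwise $|I|d/N\le1$. Since $R$ is a $1$-Lipschitz function of $U_n^M-A_I$, Lemma 2(a) and (15) give the same bound.

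Thus $\mathrm{Var}_{D(I)}(R)\lesssim K/d^7$. Lemma 1(c) at level $p_1$ gives radius $O(\sqrt{\iota K}/d^3)$, which is at most $\alpha/m$ for large $C_5$.

The true model lies in $\mathcal M_0$ and passes the coarse test by (5). It therefore passes the fine test as well, which completes the induction. ∎
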